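# Joint Proximal Steps Cannot Track Best Responses: Tight Bounds for the Online Saddle Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Liu bound the duality gap of the Online Proximal Point Method (OPPM) by $\widetilde O(\min\{V_T,\sqrt{(1+C_T)T}\})$ and regard this as near-optimal. Here $V_T$ is the variation of the payoffs and $C_T$ is the path length of the best responses. We determine how far the bound can be improved. The minimax rate is only $\Theta(1+\min\{V_T,C_T\})$, and our main result is that OPPM cannot reach it. Already in the plane, the square-root bound is tight for all smooth regularizers and all adaptive learning rates whose ratio between the players is bounded. For strongly convex-concave payoffs we find the exact dependence on this ratio. In high dimension, the lower bound extends to all linear-span methods that share their learning rates, even with unlimited memory and unlimited proximal steps. Finally, the published tuning of OPPM incurs $\Omega(\log T)$ in stationary games, where $O(1)$ was claimed.

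**Keywords:** Online Saddle Point Problem · Proximal Point Method · Duality Gap · Lower Bounds

## 1 Introduction

In round $t$ of the Online Saddle Point (OSP) problem [3], two players choose a pair $z_t=(x_t,y_t)\in X\times Y$ and then observe a convex-concave payoff $f_t$. Player 1 minimizes and Player 2 maximizes. Their best responses are $x'_t=\arg\min_x f_t(x,y_t)$ and $y'_t=\arg\max_y f_t(x_t,y)$. Performance is measured by the duality gap [4]:

$$\text{D-Gap}_T=\sum_{t=1}^T\Gamma_t,\qquad \Gamma_t=f_t(x_t,y'_t)-f_t(x'_t,y_t).$$

Two quantities describe the nonstationarity of the environment:

1. The payoff variation, $V_T=\sum_{t=2}^T\max_{x,y}|f_t(x,y)-f_{t-1}(x,y)|$.
2. The best-response path length, $C_T=\sum_{t=2}^T(\|x'_t-x'_{t-1}\|+\|y'_t-y'_{t-1}\|)$.

Meng and Liu [1] introduced OPPM, in which the players take one proximal step jointly, along with an optimistic variant (OptOPPM) and a variant with multiple predictors. All three have the worst-case bound $\widetilde O(\sqrt{(1+C_T)T})$, which [1] presents as optimal up to logarithms. We show that the square root comes from the method. Other algorithms avoid it, but OPPM cannot unless its two learning rates are driven far apart.

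**Table 1.** Worst-case duality gap under the budgets $V_T\le V$ and $C_T\le C$, where $1\le V,C\le T$. The ratio of the learning rates is at most $\kappa$, and $\mu$ is the modulus of strong convexity-concavity. Rows without $V$ leave $V_T$ unrestricted.

| Method | Payoffs | Duality gap |
|---|---|---|
| Best algorithm | convex-concave | $\Theta(\min\{V,C\})$ |
| OPPM, best tuning | convex-concave | $\Theta(\min\{V,\sqrt{CT}\})$ |
| OPPM, best tuning | modulus $\mu$ | $\Theta\big(C+\min\{\sqrt{CT},(C^2T/(\mu\sqrt\kappa))^{1/3}\}\big)$ |
| Best shared-rate span method | modulus $\mu$ | $\Theta\big(\min\{\sqrt{CT},(C^2T/\mu)^{1/3}\}\big)$ |
| Algorithm 1 of [1] | stationary | $\Omega(\log T)$ |

**Contributions.** Table 1 lists the results. The central construction is a game in which each player is attracted to a distant best response, but the opponent's simultaneous move switches the attraction off. It gives a sequence with $C_T\le1$ on which OPPM incurs $\Omega(\sqrt T)$, while a simple algorithm with the same best responses incurs $O(1)$. This obstruction needs two players. With one player, a sufficiently long proximal step lands arbitrarily close to a unique minimizer.

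**Related Work.** The rate $\sqrt{(1+P)T}$ is optimal against arbitrary comparators of path length $P$ [5]. Meng, Lei and Liu [2] treat this benchmark in games, and their bound in terms of $C_T$ is still $\widetilde O(\sqrt{(1+C_T)T})$. Vyas and Bullins [6] study benchmarks based on the cumulative saddle point.

For one player, playing the previous minimizer gives regret linear in the path length of the minimizers, and also linear in the variation of the losses [7, 8]. Theorem 1 is an easy adaptation of these facts. Tied minimizers lead instead to convex body chasing, where the dimension matters [9, 10].

Lower bounds for a fixed smooth game appear in [11, 12]. They do not involve a path length. Our proofs borrow several ideas:

- the slow progress of successive projections onto nearly parallel lines;
- the use of one fresh coordinate per round [13];
- Polyak's step size [14];
- a weakly coupled bilinear game, as in [11].

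Theorem 5 uses the fact that one monotone operator can be represented by different skew-symmetric saddle functions. Such representations go back to Krauss [15].

## 2 Preliminaries

All norms are Euclidean. We write $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{a_+,1\}$. A payoff has *modulus* $\mu$ if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

A regularizer $\phi$ is *$\beta$-smooth* if it is $1$-strongly convex and has a $\beta$-Lipschitz gradient. Smoothness is also assumed in [2]. The Bregman divergence then satisfies
$$\tfrac12\|v-p\|^2\le B_\phi(v,p)\le\tfrac\beta2\|v-p\|^2 .$$
The Euclidean regularizer $\frac12\|\cdot\|^2$ has $\beta=1$. OPPM is the update

$$(x_{t+1},y_{t+1})=\arg\min_{x\in X}\max_{y\in Y}\ f_t(x,y)+\frac{B_\phi(x,x_t)}{\eta_t}-\frac{B_\psi(y,y_t)}{\gamma_t}.$$

A *$\kappa$-balanced rule* is any deterministic map from $f_1,\dots,f_t$ to positive learning rates with $1/\kappa\le\eta_t/\gamma_t\le\kappa$. It may inspect the current payoff and its best responses, and it may know all problem parameters. Algorithm 1 of [1] uses a $1$-balanced rule.

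For Euclidean regularizers, the optimality conditions of a step from $(x,y)$ to $(x^+,y^+)$ give, for all $u\in X$ and $v\in Y$,

$$\begin{aligned}
\|x^+-u\|^2&\le\|x-u\|^2-\|x^+-x\|^2-2\eta\,\big(f(x^+,y^+)-f(u,y^+)\big),\\
\|y^+-v\|^2&\le\|y-v\|^2-\|y^+-y\|^2-2\gamma\,\big(f(x^+,v)-f(x^+,y^+)\big).
\end{aligned}\tag{1}$$

## 3 Main Results

We first state the assumptions and identify the minimax rate. We then give the lower bounds for OPPM and a tuning that matches them. The last two subsections treat span methods and stationary games. All proofs are in the Technical Appendix.

### 3.1 Assumptions

We use the assumptions of [1] in normalized form.

**Assumption 1.** $X$ and $Y$ are compact and convex, with diameter at most $2$.

**Assumption 2.** Every $f_t$ is convex-concave and $1$-Lipschitz in each variable.

In the upper bounds, $z'_t=(x'_t,y'_t)$ is whichever pair of best responses the algorithm computes, as in Algorithm 1 of [1]. In the lower bounds, $X$ and $Y$ are unit balls and the proximal methods start at the origin. Except in Theorem 6, the hard payoffs have positive modulus, so their best responses are unique. Budgets always satisfy $1\le V,C\le T$.

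### 3.2 The Minimax Duality Gap

**Theorem 1 (Minimax Rate).** *There is a deterministic algorithm with*
$$\text{D-Gap}_T=O(1+\min\{V_T,C_T\}).$$
*Conversely, for every algorithm there is a sequence of payoffs of modulus $1/4$, with $V_T\le V$ and $C_T\le C$, on which the expected duality gap is at least $\min\{V,C\}/4$.*

Consequently, Theorem 1 of [1] does not establish near-optimality. Its proof builds a hard sequence for a comparator budget $C$ and then substitutes $C=C_T$, although $C_T$ depends on that sequence. The stated inequality does hold on some sequences with $C_T$ of order $T$. It gives no lower bound of order $\sqrt{CT}$ under a budget $C=o(T)$.

### 3.3 Lower Bounds for OPPM

Because $C_T$ depends on the play, two algorithms usually have different path lengths on the same sequence. Our main theorem removes this ambiguity by making their best responses coincide.

**Theorem 2 (Lower Bound for OPPM).** *Let $X=Y$ be the unit disc. Run OPPM with $\beta$-smooth regularizers and any $\kappa$-balanced rule, where $\kappa<\infty$. Fix any deterministic competing algorithm. Then there is a sequence of payoffs on which both algorithms have the same best responses in every round, $V_T\le V$, $C_T\le C$, and OPPM incurs*
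$$\text{D-Gap}_T\ge c\,\min\{V,\sqrt{CT}\}.$$
*The constant $c>0$ depends only on $\beta$. The same holds for OptOPPM, with one or several predictors all equal to zero, under any deterministic choice of positive learning rates.*

Take $C=1$ and $V=T$, and let the competitor be the algorithm of Theorem 1. On one and the same sequence, OPPM incurs $\Omega(\sqrt T)$ and the competitor incurs $O(1)$.

In the construction, each player stands at distance $\varepsilon$ from a line through a distant target and is penalized for that distance. A player is pulled along the line toward the target only while the opponent is off the opponent's line. A short step makes little use of this pull. A long step puts both players on their lines and removes it. In either case the round costs $\Omega(\varepsilon)$, and the divergence from the target falls by only $O(\varepsilon^2)$.

The payoffs in Theorem 2 have a very small modulus. The next theorem quantifies the obstruction for a prescribed modulus. Here and below, each method is measured by its own $C_T$, as in [1].

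**Theorem 3 (Strongly Convex-Concave Payoffs).** *There is a constant $c>0$, depending only on $\beta$, with the following property. Run OPPM on unit discs with $\beta$-smooth regularizers and any $\kappa$-balanced rule, and let $0<\mu\le c$. Then some sequence of payoffs of modulus $\mu$ gives $C_T\le C$ and*
$$\text{D-Gap}_T\ge c\left(C+\min\left\{\sqrt{CT},\ \Big(\frac{C^2T}{\mu\sqrt\kappa}\Big)^{1/3}\right\}\right).$$

With equal learning rates, the full bound $\sqrt{CT}$ persists up to a modulus of order $\sqrt{C/T}$. A constant modulus still forces $C^{2/3}T^{1/3}$.

### 3.4 Matching Learning Rates

**Theorem 4 (Optimal Tuning of OPPM).** *Let the payoffs have modulus $\mu\ge0$, and let $\kappa\ge1$. In every dimension, OPPM with Euclidean regularizers has a $\kappa$-balanced rule, which does not use $T$, $V_T$ or $C_T$, such that*
$$\text{D-Gap}_T=O\left(\min\left\{1+V_T,\ \sqrt{(1+C_T)T},\ 1+C_T+\Big(\frac{(1+C_T)^2T}{\mu\sqrt\kappa}\Big)^{1/3}\right\}\right).$$
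*The last term is omitted when $\mu=0$.*

Theorems 2 and 3 are therefore tight. For general payoffs, retuning removes the logarithms from the bound of [1] and nothing more. For modulus $\mu$ and large $T/C$, reaching the minimax rate $O(C)$ takes a learning-rate ratio of order $(T/(\mu C))^2$.

### 3.5 Methods with Shared Learning Rates

One may hope to do better with momentum, anchoring, past payoffs, or many proximal steps per round. For a convex-concave $F$, let $\operatorname{prox}_F(u,v)$ be the saddle point over $X\times Y$ of
$$F(x,y)+\tfrac12\|x-u\|^2-\tfrac12\|y-v\|^2 .$$

Let $Z_t$ be the smallest linear subspace of pairs that is closed under the following two operations, for every nonnegative combination $F$ of $f_1,\dots,f_t$:

- applying $\operatorname{prox}_F$;
- evaluating $(\partial_xF,\partial_y(-F))$ at a feasible point.

A *shared-rate span method* is any algorithm with $z_1=0$ and $z_{t+1}\in Z_t$. Its coefficients may be random and may depend on anything, including the best responses.

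The class contains Euclidean OPPM with $\eta_t=\gamma_t$ and its relaxed, inertial and anchored versions. It also contains extragradient and optimistic gradient methods with shared step sizes, and methods that solve a Euclidean-regularized mixture of past games.

**Theorem 5 (Lower Bound for Span Methods).** *There is an absolute constant $c>0$ with the following property. For $0<\mu\le c$, there is a single sequence of continuously differentiable payoffs of modulus $\mu$, on the unit balls of $\mathbb R^{T+1}$, on which every shared-rate span method has $C_T\le C$ and*
$$\text{D-Gap}_T\ge c\,\min\big\{\sqrt{CT},\ (C^2T/\mu)^{1/3}\big\}.$$

By Theorem 4, one well-tuned proximal step per round is optimal in this whole class.

On the hard sequence, the realized payoff equals the value of the game in every round. The dynamic Nash equilibrium regret of [4] is thus zero without any cancellation, which adds to the doubts about that metric raised in [1].

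### 3.6 Stationary Games

In Algorithm 1 of [1], the preset path length never exceeds the larger of its initial value and $2C_t$. Its learning rates therefore satisfy $\eta_t=\gamma_t\le A(1+C_t)$, where $A\ge1$ depends only on the fixed parameters of the algorithm.

**Theorem 6 (Cost of the Doubling Trick).** *Run OPPM on $X=Y=[-1,1]$ with Euclidean regularizers, arbitrary tie-breaking, and $0<\eta_t=\gamma_t\le A(1+C_t)$. For every $T\ge2$, there is a stationary bilinear game on which*
$$\text{D-Gap}_T\ge\frac{\ln T}{140A}.$$

Hence the $O(1)$ bound in Theorem 3 of [1] does not hold uniformly over stationary games. Its proof drops an additive constant at each doubling. The weaker $\widetilde O(1)$ statement is not contradicted, and the rule of Theorem 4 does achieve $O(1)$.

## 4 Conclusion

The bound of Meng and Liu is, up to logarithms, the best that OPPM can achieve with comparable learning rates. It exceeds the minimax rate by a factor as large as $\sqrt T$. Under strong convexity-concavity, separating the two learning rates closes this gap at an exact polynomial rate.

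Our polynomial lower bounds use payoffs whose gradients are not uniformly Lipschitz. We have not determined the rates for uniformly smooth payoffs, for nonsmooth regularizers, or for OptOPPM with informative predictors.

# Technical Appendix

## A Proof of Theorem 1

**Lemma 1 (Switching).** *Suppose that update rule $i\in\{1,2\}$ accumulates a gap of at most $M_i$ over any run of consecutive rounds in which it is used, whatever its starting point. Then one can alternate between the rules, without knowing $M_1$ or $M_2$, and obtain $\text{D-Gap}_T=O(1+\min\{M_1,M_2\})$.*

*Proof.* We use the standard doubling argument. Alternate between the rules, and end run $k$ as soon as its accumulated gap reaches $2^k$. Since $\Gamma_t\le4$, the total over $K$ runs is at most $\sum_{k\le K}(2^k+4)=O(2^K)$. If $K\ge3$, then runs $K-2$ and $K-1$ were completed by different rules, so $2^{K-2}\le\min\{M_1,M_2\}$. ∎

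**Upper bound.** The first rule is $z_{t+1}=z'_t$. Since $\Gamma_t\le\|x_t-x'_t\|+\|y_t-y'_t\|$, any run of this rule costs at most $4+C_T$.

The second rule, which we call the *long-step rule*, is Euclidean OPPM with $\eta_t=\gamma_t=t^2$. Adding the inequalities in (1) gives $f_t(x_{t+1},v)-f_t(u,y_{t+1})\le4/t^2$ for all $u,v$. Hence
$$\Gamma_{t+1}\le4/t^2+2\max_{x,y}|f_{t+1}(x,y)-f_t(x,y)|,$$
and any run costs at most $11+2V_T$. Lemma 1 gives the bound.

**Lower bound.** Let $\delta=\min\{V,C\}/(2T)$, and let $u_t=\pm\delta e_1$ with independent fair signs. Put
$$f_t(x,y)=\tfrac12\|x-u_t\|+\tfrac18\|x-u_t\|^2-\tfrac18\|y\|^2 .$$
These payoffs satisfy Assumption 2 and have modulus $1/4$. The best responses are $(u_t,0)$, and both $V_T$ and $C_T$ are at most $2\delta T$. Finally, $\mathbb E\,\Gamma_t\ge\frac12\mathbb E\|x_t-u_t\|\ge\delta/2$, so some choice of signs gives the claim. ∎

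## B Proof of Theorem 2

### B.1 The payoff of one round

Let $c_0=1/(720\beta^3)$. The construction uses positive parameters that satisfy

$$R\le\tfrac18,\qquad \varepsilon\le c_0R,\qquad b\le h\le\varepsilon,\qquad b\le c_0\min\{\varepsilon,R^2\}.\tag{2}$$

Consider one player, with divergence $B$, current point $p$ and *target* $u$. Assume that

$$\|u\|\le3R,\qquad R^2/2\le B(u,p)\le R^2.\tag{3}$$

Then $d=\|p-u\|$ lies in $[R/\sqrt\beta,\sqrt2R]$. Let $n=(p-u)/d$, and let $n^\perp$ be its counterclockwise rotation by a right angle. Define
$$a=\frac\varepsilon d\,n+\sqrt{1-\frac{\varepsilon^2}{d^2}}\;n^\perp,\qquad s(x)=\langle a,x-u\rangle .$$
Thus $\|a\|=1$, $s(u)=0$ and $s(p)=\varepsilon$.

Let $q$ minimize $B(\cdot,p)$ over the feasible part of the line $\{s=0\}$. Comparison with $p-\varepsilon a$ gives $B(q,p)\le\beta\varepsilon^2/2$. Hence $\|q-p\|\le\sqrt\beta\,\varepsilon\le R/(2\sqrt\beta)$, and $q$ is interior to the disc. The optimality condition for $q$ yields

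$$B(u,p)=B(u,q)+B(q,p).\tag{4}$$

Put $r=\|u-q\|$, so that $R/(2\sqrt\beta)\le r\le2R$. Put $e=(u-q)/r$ and $w(x)=\langle e,x-q\rangle/r$. The vectors $a,e$ are orthonormal, $w(q)=0$, $w(u)=1$, and $\|x-q\|^2=s^2+r^2w^2$. Define three functions of $x$:

$$g=|s|+(|s|-h)_++b(-w)_++\frac b{2r^2}\|x-q\|^2,\qquad
\sigma=\operatorname{clip}\Big(\frac{|s|-h+b}b\Big),\qquad
\chi=\operatorname{clip}(w).$$

Carry out this construction for both players, using subscripts $1$ and $2$, and set

$$f(x,y)=g_1(x)-g_2(y)+b\,\big(\sigma_1(x)\chi_2(y)-\chi_1(x)\sigma_2(y)\big).$$

Exchanging the players turns $f$ into $-f$. Every statement below about Player 1 therefore has a counterpart for Player 2. Symbols without a subscript refer to Player 1.

**Lemma 2.** *The payoff $f/4$ satisfies Assumption 2 and has modulus $b/(16R^2)$. The best response to $y$ is $q+\sigma_2(y)(u-q)$. At $(p_1,p_2)$, the best responses are $(u_1,u_2)$ and the gap of $f/4$ is at least $\varepsilon/2$.*

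*Proof.* Fix $y$, and write $\alpha=\chi_2(y)$ and $\lambda=\sigma_2(y)$. Both lie in $[0,1]$. We have
$$b\sigma=(|s|-h+b)_+-(|s|-h)_+,\qquad \chi=1-(1-w)_++(-w)_+ .$$
So, up to a constant, $f(\cdot,y)$ equals

$$\begin{aligned}
&\Big[|s|+(1-\alpha)(|s|-h)_++\alpha(|s|-h+b)_++\frac{bs^2}{2r^2}\Big]\\
&\qquad+b\Big[(1-\lambda)(-w)_++\lambda(1-w)_++\frac{w^2}2\Big].
\end{aligned}\tag{5}$$

This function is $(b/r^2)$-strongly convex, and $b/r^2\ge b/(4R^2)$. Since $b/r^2\le4\beta c_0\le1/2$, its Lipschitz constant on the disc is at most $2+b/r+2b/r^2\le4$.

The first bracket is minimized at $s=0$ and the second at $w=\lambda$, which identifies the best response. For $y=p_2$ we have $\lambda=1$, so the best response is $u$. The first bracket is at least $\varepsilon$ at $p$ and is zero at $u$. Each player thus contributes at least $\varepsilon$ to the gap of $f$. ∎

### B.2 One proximal step

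Call a move from $p$ to $x^+$ *slow* if
$$0\le B(u,p)-B(u,x^+)\le\beta\varepsilon^2\qquad\text{and}\qquad\|x^+-p\|^2\le2\beta\varepsilon^2 .$$

**Lemma 3.** *Let $y\in Y$ and $\eta>0$, and let $x^+$ minimize $\eta f(\cdot,y)+B(\cdot,p)$ over $X$.*

1. *If $x^+=q$ or $\eta b\le\varepsilon^2/(240\beta)$, then the move is slow.*
2. *If $\sigma_2(y)=0$, then $x^+=q$ or $\eta\le\beta^{3/2}\varepsilon$.*
3. *If $\sigma_1(x^+)>0$, then $\eta\le2\beta^2(\varepsilon-h+b)$.*

*Proof.* Let $m\in[q,u]$ be the best response to $y$. Comparing the objective at $x^+$ and at $m$, and using the convexity of $B(\cdot,p)$, gives

$$B(x^+,p)\le B(m,p)\le R^2.\tag{6}$$

Hence $\|x^+-q\|\le2R$ and $\|x^+-u\|\le3R$, and $x^+$ is interior. It follows that
$$\xi=\big(\nabla\phi(p)-\nabla\phi(x^+)\big)/\eta$$
is a subgradient of $f(\cdot,y)$ at $x^+$. Write $\xi=\xi_aa+\xi_ee$ and $s^+=s(x^+)$. By (5) and the smoothness of $\phi$,

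$$\xi_as^+\ge|s^+|,\qquad |\xi_e|\le\frac br+\frac{2Rb}{r^2}\le\frac{10\beta b}R,\qquad \eta\|\xi\|\le\beta\|p-x^+\|.\tag{7}$$

In particular, $\|\xi\|\ge1$ whenever $s^+\ne0$.

*Part 1.* If $x^+=q$, the claim follows from (4). Otherwise, put
$$P=B(x^+,p)+\eta\xi_as^+,\qquad E=30\beta\eta b\le\varepsilon^2/8 .$$
For $v\in\{q,u\}$, the three-point identity and (7) give
$$B(v,p)-B(v,x^+)=B(x^+,p)+\eta\langle\xi,x^+-v\rangle\in[P-E,\,P+E].$$
Taking $v=q$ shows that $P\le\beta\varepsilon^2/2+E$. In the other direction, since $b\le c_0\varepsilon$,
$$P\ge\tfrac12(\varepsilon-s^+)^2+\eta|s^+|\ge\min\{\varepsilon^2/8,\ \eta\varepsilon/2\}\ge E.$$
Taking $v=u$ now gives $0\le B(u,p)-B(u,x^+)\le\beta\varepsilon^2/2+2E\le\beta\varepsilon^2$. Also, $\|x^+-p\|^2\le2P\le2\beta\varepsilon^2$.

*Part 2.* Here $m=q$, so (6) gives $B(x^+,p)\le B(q,p)$. If $s^+=0$, then $x^+=q$ by the uniqueness of $q$. Otherwise, $\eta\le\eta\|\xi\|\le\beta\|p-x^+\|\le\beta^{3/2}\varepsilon$.

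*Part 3.* Here $|s^+|>h-b\ge0$. Hence $\|\xi\|\ge1$, and $\xi_a$ has the sign of $s^+$. For either sign,
$$\xi_a(\varepsilon-s^+)\le\|\xi\|(\varepsilon-h+b).$$
By (2) and (7), we also have $|\xi_e|\le\|\xi\|/(2\beta)$. Strong convexity of $\phi$ then gives
$$\frac{\|\xi\|\,\|p-x^+\|}\beta\le\frac{\|p-x^+\|^2}\eta\le\langle\xi,p-x^+\rangle\le\|\xi\|(\varepsilon-h+b)+\frac{\|\xi\|\,\|p-x^+\|}{2\beta}.$$
Therefore $\|p-x^+\|\le2\beta(\varepsilon-h+b)$. Since $\eta\le\beta\|p-x^+\|$, the claim follows. ∎

**Lemma 4.** *Suppose, in addition, that*

$$\kappa\, b\,(\varepsilon-h+b)\le c_0\varepsilon^2.\tag{8}$$

*Then both players move slowly in every OPPM step on $f/4$ from $(p_1,p_2)$ with $1/\kappa\le\eta/\gamma\le\kappa$.*

*Proof.* Absorb the factor $1/4$ into the learning rates. Each component of the new pair $(x^+,y^+)$ is a step as in Lemma 3 against the other component.

If $\sigma_2(y^+)=0$, then Part 2 gives $x^+=q$ or $\eta b\le\beta^{3/2}c_0\varepsilon^2$. If $\sigma_2(y^+)>0$, then Part 3 for Player 2, together with (8), gives $\eta b\le\kappa\gamma b\le2\beta^2c_0\varepsilon^2$. In each case Part 1 applies. The argument for Player 2 is symmetric. ∎

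### B.3 The environment

Fix $R$ and $\varepsilon$ as in (2). Divide time into phases of
$$N=\lceil R^2/(8\beta\varepsilon^2)\rceil\le R^2/(4\beta\varepsilon^2)$$
rounds. Both targets start at the origin. In each round, with $p$ denoting a player's current point, the environment does the following.

1. **Renewal.** If a phase begins, it picks for each player a point of norm $2R$ at distance at least $2R$ from $p$. It moves the target straight toward that point until $B(u,p)=R^2$.
2. **Nudge.** It may move each target straight toward $p$, by at most $\varepsilon^2/T$.
3. **Payoff.** It chooses $b,h$ satisfying (2) and reveals $f_t=f/4$.

Suppose that every move made under (3) is slow. We check by induction that (3) always holds when the payoff is built.

A renewal is possible by continuity, because the old target has divergence at most $R^2$ and the chosen point has divergence at least $2R^2$. A nudge does not increase $B(u,p)$, and decreases it by at most $\beta\varepsilon^2$. So $B(u,p)$ falls by at most $2\beta\varepsilon^2N\le R^2/2$ during a phase. A renewal does not raise $\max\{\|u\|,2R\}$, and all nudges together move a target by at most $\varepsilon^2\le R$. Hence $\|u\|\le3R$.

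There are at most $8\beta\varepsilon^2T/R^2$ renewals after the first, and each moves each target by at most $6R$. Adding the nudges and applying Lemma 2, we obtain

$$\text{D-Gap}_T\ge\varepsilon T/2,\qquad C_T\le100\beta\varepsilon^2T/R.\tag{9}$$

The algorithms are deterministic, so this procedure defines a fixed sequence of payoffs.

### B.4 Choice of parameters

Take $R=1/8$ and $\varepsilon=c'\min\{V/T,\sqrt{C/T}\}$, where $c'>0$ is small and depends only on $\beta$. Then (9) gives the claimed gap and $C_T\le C$, once we have ensured that all moves are slow.

**Common best responses.** Let $(\hat p_1,\hat p_2)$ be the competitor's pair in the current round. Different nudges make $\{s_i=0\}$ different tangents to the circle of radius $\varepsilon$ about $p_i$. At most two tangents pass through $\hat p_i$. So we can choose the nudges such that $s_i(\hat p_i)\ne0$ for $i=1,2$.

Next choose $h=b>0$ so small that (2) and (8) hold and $h\le\min_i|s_i(\hat p_i)|$. By Lemma 4, the moves of OPPM are slow. Moreover $\sigma_i(\hat p_i)=1$, so by Lemma 2 the competitor's best responses are also $(u_1,u_2)$.

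**Payoff variation.** The constants in this paragraph depend only on $\beta$. Since $R=1/8$, uniformly on $X\times Y$ we have
$$f(x,y)=2|s_1(x)|-2|s_2(y)|+O(\varepsilon).$$
Within a phase, $p$ and $u$ move by $O(\varepsilon)$ per round, and $d\ge1/(8\sqrt\beta)$. So $n$ changes by $O(\varepsilon)$. Since $\|a-n^\perp\|\le2\varepsilon/d$, the vector $a$ also changes by $O(\varepsilon)$. Consecutive payoffs within a phase therefore differ by $O(\varepsilon)$.

There are $O(\varepsilon^2T)$ phase changes, and each contributes $O(1)$. Thus $V_T=O(\varepsilon T)$, which is at most $V$ for small $c'$.

**OptOPPM.** With zero predictors, OptOPPM updates
$$x_{t+1}=\arg\min_{x\in X}\ \eta_tf_t(x,y_t)+B_\phi(x,x_t),$$
and symmetrically for $y_{t+1}$. Its learning rates are fixed before $f_t$ is revealed, because the algorithm also uses them to compute $z_t$. The environment can therefore require, in addition, that $b\max\{\eta_t,\gamma_t\}\le\varepsilon^2/(240\beta)$. All moves are then slow by Part 1 of Lemma 3, and the rest of the proof is unchanged. ∎

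## C Proof of Theorem 3

Let $\mu\le c_0/16$. Use the environment of Appendix B.3 without nudges, with

$$R=\min\left\{\frac18,\ \Big(\frac{c_0^4\,C}{256\,\kappa\mu^2T}\Big)^{1/3}\right\},\qquad h=\varepsilon=c_0\sqrt{\frac{RC}T},\qquad b=16\mu R^2.\tag{10}$$

These choices give $b\le c_0R^2$ and $b\le c_0\varepsilon/\sqrt\kappa$.

Suppose first that $R\ge C/T$. Then $\varepsilon\le c_0R$, so (2) and (8) hold. By Lemma 2, the payoffs have modulus $\mu$. By Lemma 4 and (9), we have $C_T\le100\beta c_0^2C\le C$ and
$$\text{D-Gap}_T\ge\tfrac{c_0}2\sqrt{RCT}\ge\tfrac{c_0}4\big(C+\sqrt{RCT}\big).$$

Suppose instead that $R<C/T$. Then $\sqrt{RCT}<C$, and Theorem 1 with $V=T$ gives a gap of at least $\frac18(C+\sqrt{RCT})$.

Finally, $\sqrt{RCT}$ is of order $\min\{\sqrt{CT},(C^2T/(\mu\sqrt\kappa))^{1/3}\}$. ∎

## D Proof of Theorem 4

We build a *short-step rule* that attains the two bounds involving $C_T$ on every run. Lemma 1 then combines it with the long-step rule of Appendix A.

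Drop the time index. Write $d=\|z-z'\|\le3$, $d^+=\|z^+-z'\|$ and $\nu=\mu\sqrt\kappa$. Taking $u=x$ and $v=y$ in (1) shows that $\|x^+-x\|\le\eta$ and $\|y^+-y\|\le\gamma$.

If $\Gamma=0$, then $z$ is a saddle point and every step leaves it fixed. Otherwise, consider two candidate steps.

**Equal rates.** Take $\eta=\gamma=\Gamma/4$. By Assumption 2,
$$f(x^+,y')-f(x',y^+)\ge\Gamma-2\eta=\Gamma/2 .$$
Adding the inequalities in (1) at $(u,v)=z'$ gives

$$d^2-(d^+)^2\ge\Gamma^2/4.\tag{11}$$

**Unequal rates, for $\mu>0$.** By symmetry, assume that $r=\|x-x'\|\ge\|y-y'\|$. Take
$$\gamma=\mu r^2/32,\qquad \eta=\min\{\kappa\gamma,\ 1/\mu\}.$$
Since $\mu r^2/2\le f(x,y)-f(x',y)\le r$, we have $\gamma\le1/\mu$. Hence $\gamma\le\eta\le\kappa\gamma$.

Strong convexity, the definition of $z'$, and Assumption 2 give
$$f(x^+,y^+)-f(x',y^+)\ge\tfrac\mu2\|x^+-x'\|^2-2\gamma,\qquad f(x^+,y')-f(x^+,y^+)\ge-2\eta .$$
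Substituting in (1), we find
$$(1+\eta\mu)\|x^+-x'\|^2\le r^2+4\eta\gamma,\qquad\|y^+-y'\|^2\le\|y-y'\|^2+4\eta\gamma .$$
Since $\eta\mu\le1$ and $r^2\ge d^2/2$,

$$d^2-(d^+)^2\ge\frac{\eta\mu r^2}2-8\eta\gamma=\frac{\eta\mu r^2}4\ge\min\Big\{\frac{\nu^2d^4}{512},\ \frac{d^2}8\Big\}.\tag{12}$$

**The rule.** Use the candidate with the smaller $d^+$. Then (11) holds, and so does (12) when $\mu>0$.

Let $\pi_t=d_t-d_t^+\ge0$. Since $d_{t+1}\le d_t^++\|z'_{t+1}-z'_t\|$, we have $\sum\pi_t\le3+C_T$ over any run. Also, $d_t^2-(d_t^+)^2\le2d_t\pi_t$.

By (11), $\Gamma_t^2\le8d_t\pi_t\le24\pi_t$. The Cauchy–Schwarz inequality gives
$$\sum\Gamma_t\le\sqrt{24(3+C_T)T}.$$

When $\mu>0$, (12) gives $d_t\le16\pi_t+11(\pi_t/\nu^2)^{1/3}$. Hence $\Gamma_t\le12\pi_t+10\,\pi_t^{2/3}\nu^{-1/3}$. Hölder's inequality gives
$$\sum\Gamma_t\le12(3+C_T)+10\big((3+C_T)^2T/\nu\big)^{1/3}.\qquad∎$$

## E Proof of Theorem 5

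Set $\beta=\kappa=1$, so that $c_0=1/720$, and let $\mu\le c_0/16$. Choose $R,\varepsilon,b$ by (10), with $C$ replaced by $c_0C$. Then $R\ge c_0C/T$, so (2) holds.

**The payoffs.** Let $e_0,\dots,e_T$ be the standard basis. Put $E_t=\operatorname{span}\{e_1,\dots,e_t\}$, with $E_0=\{0\}$. Split the rounds into consecutive blocks of length $\lfloor R^2/\varepsilon^2\rfloor$, the last possibly shorter. For a round $t$ in block $J$, put
$$u=Re_0+\varepsilon\sum_{i\in J}e_i,\qquad q=\varepsilon\sum_{i\in J,\ i\le t}e_i,\qquad r=\|u-q\|\in[R,\sqrt2R].$$
Define
$$\tau(x)=1-\frac{\langle e_t,x\rangle}\varepsilon,\qquad w(x)=\frac{\langle u-q,x-q\rangle}{r^2},\qquad g_t(x)=\varepsilon\sqrt{1+\tau(x)^2}+\frac b{2r^2}\|x-q\|^2 .$$

Let $k(\tau)=\cos^2(\pi\tau)$ for $|\tau|\le1/2$, and $k(\tau)=0$ otherwise. Let $S(w)=4\sin((w-1)/4)$. Set
$$\theta(x,y)=k(\tau(x))\,k(\tau(y)-1)\,S(w(x)),$$
$$4f_t(x,y)=g_t(x)-g_t(y)-b\,\theta(x,y)+b\,\theta(y,x).$$
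The payoff is continuously differentiable, and $f_t(x,y)=-f_t(y,x)$.

**Convexity and Lipschitz continuity.** Fix $y$. At most one of the two $\theta$ terms is a nonzero function of $x$. We have $|k'|\le\pi$, $|k''|\le2\pi^2$, $|S|\le4$, $|S'|\le1$ and $|S''|\le1/4$.

Along a line with velocity $\dot x$, that term has a Lipschitz derivative. Almost everywhere, its second derivative is at most
$$b\big(8\pi^2\dot\tau^2+2\pi|\dot\tau\dot w|+\dot w^2/4\big)\le b\big(120\,\dot\tau^2+\dot w^2/2\big)$$
in absolute value. The term vanishes unless $|\tau(x)|\le3/2$.

In that region, the second derivative of $g_t$ is at least $\varepsilon\dot\tau^2/6+b\|\dot x\|^2/r^2$. Elsewhere it is at least $b\|\dot x\|^2/r^2$. Since $120b\le\varepsilon/6$ and $\dot w^2\le\|\dot x\|^2/r^2$, the payoff $f_t$ has modulus $b/(8r^2)\ge\mu$.

The gradient of $4f_t$ in $x$ has norm at most $1+2b/r^2+4\pi b/\varepsilon+b/r\le4$. So Assumption 2 holds.

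**The iterates stay on the diagonal.** The products $k(\tau)k(\tau-1)$, $k'(\tau)k(\tau-1)$ and $k(\tau)k'(\tau-1)$ vanish identically. Hence, for every $x$,

$$\nabla_xf_t(x,x)=-\nabla_yf_t(x,x)=\tfrac14\nabla g_t(x).\tag{13}$$

We claim that $D_t=\{(v,v):v\in E_t\}$ is closed under both operations that define $Z_t$. For gradients, this follows from (13), because $\nabla g_j(v)\in E_t$ whenever $j\le t$ and $v\in E_t$.

For proximal steps, let $F=\sum_{j\le t}\lambda_jf_j$ with $\lambda_j\ge0$, and let $v\in E_t$. Let $\bar x$ be the minimizer over the ball of
$$\tfrac14\sum_{j\le t}\lambda_jg_j(x)+\tfrac12\|x-v\|^2 .$$
Orthogonal projection onto $E_t$ preserves feasibility and does not increase this objective, so $\bar x\in E_t$. By (13), the pair $(\bar x,\bar x)$ satisfies the optimality conditions for $\operatorname{prox}_F(v,v)$. This proves the claim.

Thus $Z_t\subseteq D_t$, and every shared-rate span method plays $x_t=y_t\in E_{t-1}$.

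**Gap and path length.** Since $y_t\in E_{t-1}$, we have $\tau(y_t)=1$. Therefore
$$4f_t(x,y_t)=g_t(x)-g_t(y_t)-b\,k(\tau(x))\,S(w(x)).$$
At $x=u$ we have $\tau=0$ and $w=1$, so the gradient is $b(u-q)/r^2-b(u-q)/r^2=0$. Both best responses are thus equal to $u$. By skew-symmetry,
$$\Gamma_t=-2f_t(u,y_t)=\tfrac12\big(g_t(y_t)-g_t(u)\big)\ge\tfrac12\big(\sqrt2\,\varepsilon-\varepsilon-b/2\big)\ge\varepsilon/5 .$$

There are at most $2\varepsilon^2T/R^2$ block changes, and each adds at most $3R$ to the path length. Hence $C_T\le6\varepsilon^2T/R\le C$. Finally, $\varepsilon T$ is of order $\min\{\sqrt{CT},(C^2T/\mu)^{1/3}\}$. ∎

## F Proof of Theorem 6

Let $\omega=\ln T/(20AT)$. In every round, use the payoff
$$f(x,y)=\omega\,(x-\tfrac14)(y-\tfrac14).$$
Write $\zeta_t=(x_t-\frac14)+\mathrm i\,(y_t-\frac14)$, so that $|\zeta_1|=\sqrt2/4$.

The unconstrained proximal step is $\zeta_{t+1}=\zeta_t/(1-\mathrm i\omega\eta_t)$. It decreases $|\zeta_t|$, so it is feasible and coincides with the OPPM step. Up to round $t$, the iterate has turned through the angle
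$$\Theta_t=\sum_{j<t}\arctan(\omega\eta_j).$$

A best response can change only when the angle meets or crosses a multiple of $\pi/2$, and each such multiple contributes at most $2$ to the path length. Hence $C_t\le4+4\Theta_t/\pi$, and $\eta_t\le5A(1+\Theta_t)$.

It follows that $1+\Theta_{t+1}\le(1+5A\omega)(1+\Theta_t)$. So, for $t\le T$,
$$\eta_t\le5A\,e^{5A\omega T}=5A\,T^{1/4},\qquad\text{and hence}\qquad \sum_{t\le T}\omega^2\eta_t^2\le\frac{\ln^2T}{16\sqrt T}\le1 .$$
Therefore $|\zeta_t|\ge e^{-1/2}|\zeta_1|\ge1/5$ for all $t\le T$.

Each round has $\Gamma_t\ge\frac34\omega|\zeta_t|\ge3\omega/20$. Summing over the rounds gives
$$\text{D-Gap}_T\ge\frac{3\ln T}{400A}\ge\frac{\ln T}{140A}.\qquad∎$$
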